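# Nonuniqueness and nonexistence of solutions for quasi-variational inequalities with a pointwise curl constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the evolution quasi-variational inequality with constraint $|\operatorname{curl}u|\le G(|u|)$ in a smooth, bounded, simply connected domain of $\mathbb R^3$, where $G$ is positive, bounded and of class $C^2$. This is the Kim critical-state model, without displacement current or resistive term, driven by a general solenoidal source. We prove that the solution starting from zero is unique for all sources in $C([0,T];L^2)$ if and only if $G$ is constant on an explicitly defined range of field strengths, in which case the problem is a variational inequality. Otherwise some source has a continuum of strong solutions. For Kim's law this happens in every such domain, with sources of arbitrarily small norm. For every nonconstant $G$, and every such domain containing a sufficiently large ball, we also construct an admissible Lipschitz initial field from which, for an open half-space of sources, no time-continuous weak solution starts. In these domains the implicit projection is multivalued. Consequences for projection algorithms are derived.

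**MSC:** 47J20; 49J40; 35Q60; 65K15

**Keywords:** quasi-variational inequality; implicit projection; curl constraint; Kim model; nonuniqueness; nonexistence

## 1 Introduction

In a quasi-variational inequality the convex set $K(u)$ depends on the unknown. The projection method rewrites such a problem as a fixed point equation involving $P_{K(u)}$. Thakur and Postolache [1] obtain existence and approximation results in this way. They note that the implicit projection need not be nonexpansive, and they assume that

$$\|P_{K(u)}z-P_{K(v)}z\|\le\vartheta\|u-v\| \tag{1.1}$$

with a sufficiently small $\vartheta<1$; see also [2–4]. This suggests that a quasi-variational inequality behaves like a variational inequality whenever its constraint depends weakly on the solution.

A basic test of this expectation is the critical-state model of type-II superconductors [5, 6], formulated variationally by Prigozhin [7]. The magnetic field $u$ is subject to $|\operatorname{curl}u|\le G(|u|)$. For constant $G$ the problem is well posed. In the longitudinal geometry it is scalar, and existence was proved by Rodrigues and Santos [8, 9] and by Barrett and Prigozhin [10]. For vector fields, stationary solutions exist by compactness; see the survey [11]. Miranda, Rodrigues and Santos [12] obtained evolutionary solutions under a compactness hypothesis designed for nonlocal thresholds. Contraction arguments give uniqueness for special nonlocal thresholds and small data or short times [11, 13, 14]. Yousept [15] proved well-posedness when the displacement current is retained. We know of no earlier answer, for either existence or uniqueness, for the quasistatic three-dimensional evolution with a pointwise law.

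Our aim is to answer both questions. Theorem 3.1 determines exactly when solutions starting from zero are unique for all square-integrable sources: this is so only when the problem reduces to a variational inequality. Theorem 4.1 shows that, for every nonconstant law and in all sufficiently large domains, time-continuous solutions can fail to exist on any time interval. Section 5 draws the consequences for projection methods.

Nonuniqueness is known for other rate-independent problems [16, 17] and for a sandpile model with a discontinuous threshold [18]. From examples such as Ballard's [16] we borrow the idea of loading cycles that accumulate at one instant. The growing field of Lemma 3.3 resembles an axisymmetric dynamo with anisotropic conductivity; compare [19]. No result of these works is used in the proofs.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^3$ be a smooth, bounded, simply connected domain. Let $\mathcal H$ be the closure in $L^2(\Omega)^3$ of the smooth, compactly supported, divergence-free fields, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Throughout, $G:[0,\infty)\to(0,\infty)$ is bounded and of class $C^2$. We write $G[v]=G(|v|)$, and $\nabla G[v]=G'(|v|)v/|v|$ for $v\neq0$. The sets

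$$K(u)=\{v\in\mathcal H:\ |\operatorname{curl}v|\le G[u]\ \text{a.e.}\}$$

are closed and convex. We call $u$ *admissible* if $u\in K(u)$.

Given an admissible $u_0$ and $f\in L^2(0,T;\mathcal H)$, we seek $u$ such that $u(0)=u_0$ and

$$u(t)\in K(u(t)),\qquad \langle u'(t)-f(t),v-u(t)\rangle\ge0\quad\forall v\in K(u(t)). \tag{2.1}$$

We record three special cases.

(1) A constant $G$ gives Bean's model [5].

(2) The choice $G(s)=\alpha/(1+\beta s)$ with $\alpha,\beta>0$ is Kim's law [6].

(3) One implicit time step amounts to finding a point of the *implicit projection*
$$\Pi(z)=\{u\in\mathcal H:\ u=P_{K(u)}z\}.$$
This is the problem of [1] with $g=h=I$, $Au=u-z$ and no set-valued term.

**Definition 2.1** A *strong solution* is a function $u\in H^1(0,T;\mathcal H)$ with $u(0)=u_0$ and admissible values that satisfies (2.1) for a.e. $t$. A *weak solution* is a function $u\in C([0,T];\mathcal H)$ with $u(0)=u_0$ and admissible values such that

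$$\tfrac12\|v(t)-u(t)\|^2\le\tfrac12\|v(0)-u_0\|^2+\int_0^t\langle v'-f,v-u\rangle\,ds \tag{2.2}$$

whenever $0<t\le T$, $v\in H^1(0,t;\mathcal H)$ and $v(s)\in K(u(s))$ for all $s\le t$.

Every strong solution is a weak solution. We recall the following estimate.

**Lemma 2.1** [20] *If $v\in\mathcal H$ and $\operatorname{curl}v\in L^6$, then $\|v\|_{W^{1,6}}\le C\|\operatorname{curl}v\|_{L^6}$.*

Thus all the sets $K(u)$ lie in one compact subset of $C(\overline\Omega)^3$. On this subset, convergence in $\mathcal H$ and uniform convergence agree. The admissible fields form a closed set, and the numbers

$$\ell=\sup\{\|v\|_\infty:\ v\in\mathcal H,\ |\operatorname{curl}v|\le1\},\qquad b_\Omega=G(0)\,\ell$$

are finite and positive. The second is the largest field strength that the constant law $G(0)$ permits in $\Omega$.

**Lemma 2.2** *Let $u$ be admissible, $a\ge0$ and $|e|=1$, with $ae\in C_c^1(\Omega)^3$. Suppose that $\operatorname{curl}u=G[u]e$ a.e. on $\{a>0\}$. Then $F=\operatorname{curl}(ae)$ satisfies $\langle F,v-u\rangle\le0$ for all $v\in K(u)$. In particular, $u\in\Pi(u+F)$.*

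*Proof* We have $\langle F,v-u\rangle=\int a\,(e\cdot\operatorname{curl}v-G[u])\le0$. □

We shall also use three elementary facts. First,

$$|\operatorname{curl}\operatorname{curl}(\chi A)-\chi\operatorname{curl}\operatorname{curl}A|\le C(|\nabla\chi||\nabla A|+|\nabla^2\chi||A|). \tag{2.3}$$

Second, a divergence-free $C^1$ field $W$ on a ball about the origin is the curl of
$$\mathcal IW(x)=\int_0^1tW(tx)\times x\,dt.$$
If $W(0)=0$ and $\nabla W$ is bounded, then $|\mathcal IW|\le C|x|^2$ and $|\nabla\mathcal IW|\le C|x|$.

Third, there are cutoffs $0\le\chi\le1$, equal to $1$ near the origin, for which $|x||\nabla\chi|+|x|^2|\nabla^2\chi|$ is arbitrarily small: take slowly varying functions of $\log|x|$. We call them *slow cutoffs*. Dilations preserve this property.

Cylindrical coordinates are denoted by $(r,\theta,x_3)$, with frame $e_r,e_\theta,e_3$. The Newtonian kernel is $\mathcal N=1/(4\pi|x|)$.

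## 3 Uniqueness results

By Lemma 2.2, a field that saturates its constraint can stay at rest under the source $\operatorname{curl}(ae)$, while a second admissible field follows that source. We shall use such moves to make the difference of two solutions grow out of a single point. We first prepare a background field.

**Lemma 3.1** *Suppose that $G$ is not constant on $[0,b_\Omega]$. There exist $b>0$ with $G'(b)\neq0$ and $B\in\mathcal H$, constant of modulus $b$ on some ball, such that $sB$ is admissible for $0\le s\le1$. If $G$ is not constant near $0$, then $\|B\|_\infty$ can be taken arbitrarily small.*

*Proof* Let $0<\ell'<\ell$. Choose $v\in\mathcal H$ with $|\operatorname{curl}v|\le1$ and an interior point, say $0$, with $|v(0)|>\ell'$.

Extending $v$ by zero, we have $v=\operatorname{curl}A$ with $A=\operatorname{curl}(\mathcal N*v)$. Since $v$ is Hölder continuous in $\Omega$, we have $A\in C^1(\Omega)$. Replace $A$ by $A+\zeta(\bar A-A)$, where $\zeta$ is a fixed cutoff near $0$ and $\bar A$ is a fine mollification. The new $v$ is smooth near $0$. By (2.3), its value at $0$ and the bound on its curl change arbitrarily little.

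Next subtract $\operatorname{curl}(\chi\mathcal I(v-v(0)))$, where $\chi$ is a slow cutoff with small support. The curl becomes $(1-\chi)\operatorname{curl}v$, up to an arbitrarily small error. After normalization we obtain $w\in\mathcal H$, constant near $0$, with $|w(0)|>\ell'$ and $|\operatorname{curl}w|\le1$.

Let $[0,b_0]$ be the largest interval on which $G=G(0)$, so that $b_0<b_\Omega$. There are points $b\downarrow b_0$ with $G'(b)\ne0$. The field $B=bw/|w(0)|$ satisfies $|\operatorname{curl}B|\le b/\ell'$ and $|B|\le b\ell/\ell'$. Since $b_0/\ell<G(0)$, we have
$$b/\ell'<\min_{[0,\,b\ell/\ell']}G$$
for $b$ near $b_0$ and $\ell'$ near $\ell$. Both assertions follow. □

Fix such $b$ and $B$. After a translation and a rotation, $B=be_3$ near the origin. Put $G_*=G(b)$.

A *cell* is a triple $(D,D',e)$ of one of two kinds.

- In a *ball cell*, $D$ is a closed ball, $D'$ is the concentric closed ball of twice the radius, and $e$ is a constant unit vector.
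- In a *ring cell*, $D\subset\operatorname{int}D'$ are compact axisymmetric sets that miss the axis, and $e=e_\theta$.

**Lemma 3.2** *For each cell there is $\mu>0$ with the following property. For all small $\varepsilon>0$ there is a continuous divergence-free field $U$ on $\mathbb R^3$ such that, with $\Gamma=G[be_3+\varepsilon U]$,*

$$\operatorname{curl}U=\Gamma e\ \text{ on }D,\qquad |\operatorname{curl}U|\le\Gamma-\mu\ \text{ off }D', \tag{3.1}$$

$$|\operatorname{curl}U+\xi|\le\Gamma+e\cdot\xi+|\xi|^2/\mu\quad\text{on }D',\ \text{ for }|\xi|\le\mu. \tag{3.2}$$

*The fields $U$ are uniformly bounded and supported in a fixed ball. For ball cells, all bounds are uniform in $e$.*

*Proof* Inequality (3.2) is automatic wherever $|\operatorname{curl}U|\le\Gamma-2\mu$. Elsewhere we use

$$|ge+\xi|\le g+e\cdot\xi+|\xi|^2/(2g),\qquad g>0. \tag{3.3}$$

*Ball cells.* By translation and scaling, let $D$ be the unit ball. Choose orthonormal vectors $k,k'$ with $k\times k'=e$. Solve $s'=G[be_3+\varepsilon sk']$ with $s(0)=0$, and put
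$$W(x)=s(k\cdot x)k'-\tfrac12G_*\,e\times x.$$
This field is divergence-free, vanishes at $0$ and has uniformly bounded gradient. Its curl $(s'-G_*)e$ tends to zero locally uniformly as $\varepsilon\to0$.

Choose a smooth, nonincreasing, compactly supported $\varphi$ on $[0,\infty)$ that equals $1$ exactly on $[0,1]$ and satisfies $t|\varphi'(t)|\le1$. Define
$$U=\tfrac12G_*\varphi(|x|)\,e\times x+\operatorname{curl}(\chi\mathcal IW),$$
where $\chi$ is a slow cutoff equal to $1$ near the support of $\varphi(|x|)$. By (2.3), we can fix $\chi$ so that $|\operatorname{curl}U|\le G_*/2$ outside that support for small $\varepsilon$. On the support,
$$U=sk'-\tfrac12G_*(1-\varphi)\,e\times x,\qquad \operatorname{curl}U=s'e-G_*Se.$$
Here $S$ is the symmetric matrix with radial eigenvalue $1-\varphi$ and tangential eigenvalue $1-\varphi+\frac12|x||\varphi'|$. Consequently
$$|s'-\Gamma|\le C\varepsilon\,e\cdot Se,\qquad \|I-S\|\le\max(\varphi,\tfrac12).$$
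On $D$ we have $S=0$, and hence $\operatorname{curl}U=\Gamma e$.

Fix $t_1\in(1,2)$ such that $0\le S\le\frac14I$ for $|x|\le t_1$. There $|Se|^2\le\frac14e\cdot Se$, and for small $\varepsilon$ inequality (3.3) gives
$$|\operatorname{curl}U+\xi|\le s'-\tfrac12G_*\,e\cdot Se+e\cdot\xi+\frac{2|\xi|^2}{G_*}\le\Gamma+e\cdot\xi+\frac{2|\xi|^2}{G_*}.$$
For $|x|\ge t_1$ we have $|\operatorname{curl}U|\le G_*\max(\varphi(t_1),\frac12)+o(1)$, while $\Gamma=G_*+o(1)$. This proves (3.1) and (3.2) with a small $\mu$.

*Ring cells.* Take an axisymmetric cutoff $0\le\varrho\le1$, equal to $1$ on $D$ and supported in $D'$. For a continuous axisymmetric function $g$ on $D'$ with $0\le g\le2G_*$, put $V_g=\mathcal N*(\varrho ge_\theta)$. The field $\varrho ge_\theta$ is divergence-free, so $\operatorname{curl}\operatorname{curl}V_g=\varrho ge_\theta$.

For small $\varepsilon$, the map $g\mapsto G[be_3+\varepsilon\operatorname{curl}V_g]$ preserves this class of functions and is a contraction in the uniform norm. Let $g$ be its fixed point. Set $U=\operatorname{curl}(\chi(\cdot/R)V_g)$, where $\chi$ is a fixed cutoff equal to $1$ on the unit ball.

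Take $R$ large, independently of $\varepsilon$. Then $\operatorname{curl}U=\varrho\Gamma e_\theta$ for $|x|\le R$, and $|\operatorname{curl}U|\le CR^{-3}\le G_*/2$ elsewhere. This gives (3.1). To obtain (3.2), apply (3.3) where $\varrho\ge\frac12$; at the other points it is automatic. □

We next construct the shape of the difference of the two solutions. Put
$$\mathcal T=\{1<r<2,\ |x_3|<r\},\qquad \mathcal T^+=\{1\le r\le3,\ |x_3|\le3\}.$$

**Lemma 3.3** *There exist an integer $M\ge5$, a compactly supported field $A\in C^3(\mathbb R^3)^3$ that is smooth off the origin, a compact axisymmetric set $Z_1\subset\mathcal T$, and a smooth function $\phi$ supported in $Z_1$ with the following properties. Write*
$$A_\lambda=\lambda^{M-1}A(\cdot/\lambda),\quad h=\operatorname{curl}A,\quad j=\operatorname{curl}h,\quad E=\partial_\lambda A_\lambda|_{\lambda=1}+\nabla\phi.$$

(a) *For $\lambda>1$ near $1$, the field $A_\lambda-A$ is supported in $\mathcal T^+$. Outside $Z_1\cup\lambda Z_1$ it is a nonnegative multiple of $e_\theta$.*

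(b) *Outside $Z_1$ we have $j=-|j|e_\theta$ and $|h|\le r|j|$. Moreover, $j\neq0$ on $\mathcal T\setminus Z_1$.*

(c) *At each point of $\mathcal T$, either $E\cdot j<0$, or else $h_3\ne0$ and $j_3$ vanishes in a neighborhood of the point.*

*Proof* Let $Q(v)=(1-v^2)^{-1}$. Let $P$ be smooth on $(-\infty,\log2)$ and zero on $(-\infty,0]$, with $P''>0$ on $(0,\log2)$ and $P''(t)=(\log2-t)^{-3}$ near $\log2$. With $v=x_3/r$, put
$$\psi=r^M\exp\big(-P(\log r)-Q(v)\big)\quad\text{for }0<r<2,\ |v|<1,$$
and $\psi=0$ elsewhere. The field $A^0=(\psi/r)e_\theta$ has successive curls
$$h^0=\frac{\psi_re_3-\psi_3e_r}{r},\qquad j^0=-\frac{\Delta^*\psi}{r}e_\theta,\qquad\text{where }\Delta^*\psi=\psi_{rr}-\frac{\psi_r}r+\psi_{33}.$$

Where $\psi>0$, set
$$X=r\psi_r/\psi=M-P'+vQ',\qquad S=r|\nabla\psi|/\psi=(X^2+Q'^2)^{1/2}.$$
Differentiation gives

$$rX_r=-P''-vQ'-v^2Q'', \tag{3.4}$$

$$r^2\Delta^*\psi/\psi=S^2-2X-P''-vQ'-(1+v^2)Q''\ge S^2-3S-P''-2Q''. \tag{3.5}$$

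We have $2Q''\le\frac14Q'^2+C$ with an absolute constant. For $r\le1$ we also have $P''=0$ and $S\ge M$. Fix $M\ge5$ so large that the right side of (3.5) is at least $2S$ there.

For $1<r<2$ we have $0\le P'\le M+2S$. Since $P''=o(P'^2)$ as $r\to2$, it follows that $P''\le\frac14S^2+C$. Also, $S\to\infty$ uniformly as $r\to2$ or $|v|\to1$. Hence
$$Z_0=\{\psi>0,\ r\Delta^*\psi\le|\nabla\psi|\}$$
is a compact subset of $\mathcal T$, and $A^0$ satisfies (b) with $Z_0$ in place of $Z_1$.

The component $A_\lambda^0\cdot e_\theta$ is nondecreasing in $\lambda$, and for $r\le1$ it is independent of $\lambda\ge1$. The derivative of $A^0_\lambda$ at $\lambda=1$ is $P'A^0$, whose product with $j^0$ is negative on $\mathcal T\setminus Z_0$.

Take an axisymmetric $\zeta\in C_c^\infty(\mathcal T)$ equal to $1$ on an open set $O\supset Z_0$. Put $Z_1=\operatorname{supp}\zeta$ and
$$A=A^0-\eta\,\zeta\,x_3\log r\;e_3,\qquad E^1=\partial_\lambda A_\lambda|_{\lambda=1}.$$
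Then (a) and (b) hold. Since $Z_1\setminus O$ is compact, we can fix $\eta>0$ so small that $E^1\cdot j<0$ on $\mathcal T\setminus O$.

The added term has azimuthal curl, so $h_3=\psi X/r^2$. On $O$ we have $j=j^0-(\eta/r)e_r$. Thus $j_3=0$ on $O$, and (3.4) shows that
$$j\cdot\nabla h_3>0\quad\text{on }O\cap\{h_3=0\}.$$

The set $\{x\in\mathcal T:E^1\cdot j\ge0\}$ is a compact subset of $O$. Choose $0\le\zeta_1\in C_c^\infty(O)$ equal to $1$ on it, and put $\phi=-\Lambda\zeta_1h_3$. On $O\cap\{h_3=0\}$,
$$E\cdot j=E^1\cdot j-\Lambda\zeta_1\,j\cdot\nabla h_3,$$
which is negative for large $\Lambda$. This proves (c). □

Write $h_\lambda=\operatorname{curl}A_\lambda$. The next lemma splits a small dilation of $h$ into a fixed number of moves.

**Lemma 3.4** *There are constants $c,C>0$ and sets $D_k\subset D_k'$, $0\le k\le m$, such that for every small $\tau>0$*
$$h_{1+\tau}-h=\sum_{k=0}^m\operatorname{curl}(a_ke^k).$$
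*Here $(D_k,D_k',e^k)$ are cells, and the smooth functions $a_k\ge0$ are supported in $D_k$ and satisfy $\|a_k\|_{C^2}\le C\sqrt\tau$. Moreover, put*
$$\tilde h=h+\sum_{i<k}\operatorname{curl}(a_ie^i)+s\operatorname{curl}(a_ke^k),\qquad\tilde j=\operatorname{curl}\tilde h.$$
*For each $k$, one of the following holds on $D_k'$ for all $s\in[0,1]$:*

(I) $e^k\cdot\tilde j\le-c(|\tilde j|+|\tilde h|)$;

(II) *the cell is a ball cell, $|e^k\cdot\tilde j|\le C\sqrt\tau$, and $\tilde h_3$ has a fixed sign with $|\tilde h_3|\ge c$.*

*Proof* The fields $E_\tau=(A_{1+\tau}-A)/\tau+\nabla\phi$ converge to $E$ in $C^2$, and $\operatorname{curl}(\tau E_\tau)=h_{1+\tau}-h$. Choose a compact axisymmetric neighborhood $Z_2\subset\mathcal T$ of $Z_1$. By Lemma 3.3(c), finitely many open balls cover $Z_2$ such that each doubled closed ball lies in $\mathcal T$ and is of one of two types.

On a doubled ball of the first type, $E$ lies in the open cone generated by three independent constant unit vectors, each having negative product with $j$. Such vectors can be chosen near $E/|E|$ at a point where $E\cdot j<0$. On a doubled ball of the second type, $j_3=0$ and $h_3\ne0$.

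Take smooth functions $\chi_i\ge0$ supported in these balls, with $\sum\chi_i\le1$ and with equality on $Z_2$. By Lemma 3.3(a),
$$\Big(1-\sum\chi_i\Big)\tau E_\tau=a_0e_\theta,\qquad a_0\ge0.$$
Let $D_0$ be the closure of $\mathcal T^+\setminus Z_2$, and choose $D_0'$ disjoint from $Z_1$.

On a ball of the first type, expand $\chi_i\tau E_\tau$ in the three chosen vectors. For small $\tau$ the coefficients are nonnegative and are $O(\tau)$ in $C^2$.

On a ball of the second type, use
$$w_{1,2}=e_3\pm\sqrt\tau\,e_1,\qquad w_{3,4}=-e_3\pm\sqrt\tau\,e_2.$$
These four vectors sum to zero. Therefore, for every vector $\xi$ and every $C_0$,
$$\xi=\frac{\xi_1(w_1-w_2)+\xi_2(w_3-w_4)}{2\sqrt\tau}+\frac{\xi_3}2(w_1+w_2)+\frac{C_0}{\sqrt\tau}\sum_{l=1}^4w_l.$$
Apply this to $\xi=E_\tau$ with a large fixed $C_0$, multiply by $\tau\chi_i$, and normalize the $w_l$. The resulting coefficients are nonnegative and are $O(\sqrt\tau)$ in $C^2$.

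All intermediate fields satisfy $\|\tilde h-h\|_{C^1}\le C\sqrt\tau$. This gives (I) on balls of the first type and (II) on balls of the second type.

It remains to consider $k=0$. Let $Z_3$ be the union of the closed covering balls. On the compact set $D_0'\cap Z_3\subset\mathcal T\setminus Z_1$ we have $e_\theta\cdot j<0$, so (I) holds there for small $\tau$. On $D_0'\setminus Z_3$ we have $\tilde h=(1-s)h+sh_{1+\tau}$. For small $\tau$ this set misses $Z_1\cup(1+\tau)Z_1$. The relations $j=-|j|e_\theta$ and $|h|\le r|j|$ are preserved by the dilations and by convex combinations. They imply (I), because $r$ is bounded on $D_0'$. □

We can now characterize uniqueness.

**Theorem 3.1** *Let $u_0=0$ and $T>0$.*

(i) *If $G$ is constant on $[0,b_\Omega]$, then for every $f\in L^2(0,T;\mathcal H)$ problem (2.1) has exactly one weak solution, and this solution is strong.*

(ii) *Otherwise, for every $p\in[2,3)$ there is $f\in C([0,T];\mathcal H\cap L^p)$ for which (2.1) has a continuum of strong solutions in $C^1([0,T];L^p)$. If $G$ is not constant near $0$, then $\sup_t\|f(t)\|_{L^p}$ can be taken arbitrarily small.*

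*Proof* (i) The variational inequality with the fixed set $K(0)$ has a strong solution $\bar u$ [21, Theorem 3.6]. Since $|\bar u|\le b_\Omega$, it solves (2.1).

Let $u$ be any weak solution. The continuous function $y(t)=\|u(t)\|_\infty$ satisfies $y\le\ell\max_{[0,y]}G$. As $G'(b_\Omega)=0$, this excludes all values slightly larger than $b_\Omega$. Hence $y\le b_\Omega$ and $K(u(t))=K(0)$. Taking $v=\bar u$ in (2.2) gives $u=\bar u$.

(ii) We first take the pair $(B+\frac12h_\varepsilon,\ B-\frac12h_\varepsilon)$ to the corresponding pair at scale $(1+\tau)\varepsilon$, using one source for both fields. We assume that $\varepsilon$ and $\sqrt\tau/\varepsilon$ are sufficiently small. Put $\kappa=\varepsilon^{M-3}\le\varepsilon^2$. All changes take place in a ball of radius $C\varepsilon$, on which $B=be_3$.

*Step 1. One move.* Fix $k$ in Lemma 3.4 and put $d_s=\varepsilon\kappa\,\tilde h(\cdot/\varepsilon)$. Then
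$$d_s=d_0+sF,\qquad F=\operatorname{curl}\big(\varepsilon^{M-1}(a_ke^k)(\cdot/\varepsilon)\big).$$
Let $\omega=1$ in case (I), and let $\omega=\operatorname{sign}(G'(b)\tilde h_3)$ in case (II). Apply Lemma 3.2 to the cell $(D_k,D_k',\omega e^k)$. The field $w=B+\varepsilon U(\cdot/\varepsilon)$ is admissible.

We claim that $w+\omega d_s$ is admissible for $0\le s\le1$. Off $\varepsilon D_k'$ this follows from (3.1), since $d_s$ and its curl are $O(\kappa)$. On $\varepsilon D_k'$, inequality (3.2) and Taylor's formula give
$$|\operatorname{curl}(w+\omega d_s)|\le G[w]+\kappa\,e^k\cdot\tilde j+\kappa^2|\tilde j|^2/\mu,$$
$$G[w+\omega d_s]\ge G[w]+\varepsilon\kappa\big(\omega G'(b)\tilde h_3-C\varepsilon|\tilde h|\big).$$
It therefore suffices that

$$e^k\cdot\tilde j+\kappa|\tilde j|^2/\mu\le\varepsilon\omega G'(b)\tilde h_3-C\varepsilon^2|\tilde h|. \tag{3.6}$$

In case (I), the left side is at most $-c|\tilde h|$ and the right side is at least $-C\varepsilon|\tilde h|$. In case (II), the left side is at most $C(\sqrt\tau+\varepsilon^2)$ and the right side is at least $c|G'(b)|\varepsilon-C\varepsilon^2$. Thus (3.6) holds in both cases.

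Let $s=s(t)$ increase smoothly from $0$ to $1$, and set
$$(u^1,u^2)=\begin{cases}(w+d_s,\ w),&\omega=1,\\ (w,\ w-d_s),&\omega=-1,\end{cases}\qquad f=\omega s'F.$$
The moving field has derivative $f$, and the resting field satisfies (2.1) by Lemma 2.2. Hence both solve (2.1), and $u^1-u^2=d_s$.

*Step 2. Joining the moves.* Call $(B+\frac12d,\ B-\frac12d)$ the neutral pair with difference $d$. Before each move, we pass from the neutral pair to the pair of Step 1 by adding $\varepsilon U(\cdot/\varepsilon)+\frac12\omega d_0$ to both fields along a segment. After the move, we return in the same way to the neutral pair with difference $d_1$. On these segments we let $f$ be the common derivative of the two fields.

To check admissibility, let $w_0$ be a neutral field and $w_1$ the corresponding admissible field of Step 1. In the ball where they differ, $|\operatorname{curl}w_0|\le C\kappa$ and $|w_1-w_0|\le C\varepsilon$. For $w_s=(1-s)w_0+sw_1$ we obtain
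$$G[w_s]-|\operatorname{curl}w_s|\ge(1-s)\big(G[w_1]-C\varepsilon-C\kappa\big)\ge0.$$

Performing the moves $k=0,\dots,m$ changes the difference from $h_\varepsilon$ to $h_{(1+\tau)\varepsilon}$. This cycle has $3(m+1)$ segments. On each of them, $f$ is $s'(t)$ times a fixed field of size $O(\varepsilon)$ supported in a ball of radius $O(\varepsilon)$. The $L^p$ norm of that field is at most $C\varepsilon^{1+3/p}$.

*Step 3. Accumulating the cycles.* Since $p<3$, we can choose
$$\frac p{p+3}<\gamma<\frac12,\qquad 1<\beta<\gamma\Big(1+\frac3p\Big).$$
Put $\varepsilon_n=n^{-\gamma}$ and $\tau_n=\varepsilon_{n-1}/\varepsilon_n-1$. Then $\tau_n=O(1/n)=o(\varepsilon_n^2)$. So the cycle from $\varepsilon_n$ to $\varepsilon_{n-1}$ is available for all $n\ge n_0$, with $n_0$ large.

Give this cycle the duration $n^{-\beta}$, divided equally among its segments. On each segment use a rescaled copy of one smooth function $s$ whose derivative vanishes at the endpoints. Place the cycles consecutively, in decreasing order of $n$, so that they accumulate at $T/2$ from the right. For large $n_0$ they end before $T$, and afterwards we set $f=0$.

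During cycle $n$, each $(u^i)'$ equals $f$ or $0$, and
$$\|f(t)\|_{L^p}\le Cn^{\beta-\gamma(1+3/p)}\to0,\qquad\|u^i(t)-B\|_\infty\le C\varepsilon_n\to0.$$
On $[0,T/2]$ take $u^1=u^2=s(t)B$ and $f=s'(t)B$, as Lemma 3.1 permits. We obtain two strong solutions in $C^1([0,T];L^p)$ with the same continuous source. They start from zero, and
$$u^1(T)-u^2(T)=h_{\varepsilon_{n_0-1}}\ne0.$$

*Step 4. A continuum.* Choose countably many disjoint balls in the region where $B=be_3$. In the $l$th ball, run a translated copy of the construction on $[T/2,T]$. By increasing its $n_0$, we make its source smaller than $2^{-l}\delta$ in $C([T/2,T];L^p)$, and its deviation from $B$ uniformly smaller than $2^{-l}$. Here $\delta>0$ is arbitrary.

Add the sources, and choose either of the two solutions independently in each ball. The resulting series converge uniformly and in $C^1([T/2,T];L^p)$, so the sum $u$ has admissible values. At each time, $f-u'$ is a convergent sum of fields of the form in Lemma 2.2. Thus every choice gives a strong solution, and different choices give different solutions. The last assertion follows by taking $\delta$ and $\|B\|_\infty$ small. □

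**Remark 1** For Kim's law, part (ii) applies in every domain of the class considered, however small the coupling constant is. Neither a small Lipschitz constant of $G$, nor small data in these norms, nor a short time interval restores uniqueness.

## 4 Nonexistence results

Let $G$ be any nonconstant law, and fix $b>0$ with $G'(b)\ne0$. For a unit field $e$ and a field $c$, define the formally adjoint operators
$$\mathcal La=e\cdot\operatorname{curl}\operatorname{curl}(ae)-c\cdot\operatorname{curl}(ae),\qquad \mathcal L^*a=e\cdot\operatorname{curl}\big(\operatorname{curl}(ae)-ac\big).$$
When $\operatorname{curl}u=G[u]e$ and $c=\nabla G[u]$, the expression $\mathcal La$ is the derivative of $|\operatorname{curl}u|-G[u]$ in the direction $\operatorname{curl}(ae)$.

We begin with a slightly bent curve of field values. Let $\gamma(0)=be_2$ and
$$\gamma'(s)=\mathbf t(s)=\sin\beta(s)\,e_2+\cos\beta(s)\,e_3,\qquad\beta(0)=0,\quad\beta'=-\eta_0G'(b)\zeta.$$
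Here $\zeta\ge0$ is a smooth bump with $\zeta(0)>0$. We take its support and $\eta_0>0$ small. Then $\cos\beta$ has a positive lower bound, and $\gamma$ never vanishes. Put
$$g=G[\gamma],\qquad c=\nabla G[\gamma],\qquad k=\frac{\cos^2\beta}{g^2},\qquad V=-|\mathbf t'|^2-\frac{\mathbf t'\cdot c}{g}.$$
Since
$$V=\eta_0\zeta\big(G'(b)(c_2\cos\beta-c_3\sin\beta)/g-\eta_0G'(b)^2\zeta\big),$$
our smallness choices give $V\ge0$ and $V(0)>0$, and $V$ has compact support. Define
$$\mathcal S=\partial_s^2+k(s)\partial_3^2+V(s).$$

**Lemma 4.1** *There are $L,\nu>0$ and a $C^2$ function $N(s,x_3)$, even in $x_3$, with the following properties on the strip $\Sigma=[-L,L]\times\mathbb R$. The set $D=\{N\ge\nu\}$ is compact, lies in $\operatorname{int}\Sigma$ and has nonempty interior. The gradient of $N$ does not vanish where $N\le\nu$. The function $n=(N-\nu)^2/N$ satisfies $\mathcal Sn>0$ on $D$.*

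*Proof* Testing with $1-|s|/L$ shows that, for large $L$, the largest Dirichlet eigenvalue $\lambda$ of $\partial_s^2+V$ on $(-L,L)$ is positive. We also require $\operatorname{supp}V\subset(-L,L)$. Let $w$ be the positive eigenfunction, continued beyond $\pm L$ by its equation.

Take $\delta>0$ with $2\delta k\le\lambda/2$ on $[-L,L]$, and put $N=w(s)\exp(-\delta x_3^2)$. Then $\mathcal SN\ge\lambda N/2$. Since $w'(\pm L)\ne0$, the assertions about $D$ and $\nabla N$ hold for small $\nu$.

With $\Phi(t)=(t-\nu)^2/t$, we have
$$\mathcal Sn=\Phi''(N)(N_s^2+kN_3^2)+\Phi'(N)N(\lambda-2\delta k+4\delta^2kx_3^2-V)+V\Phi(N).$$
The factor $\lambda-2\delta k+4\delta^2kx_3^2-V$ is at least $\lambda/2$ outside a fixed compact set $\operatorname{supp}V\times[-Z,Z]$. At points of $D$ outside this set, all three terms are nonnegative. The first is positive where $N=\nu$, and the second is positive where $N>\nu$. On the fixed compact set, $n\to N$ in $C^2$ as $\nu\to0$, so $\mathcal Sn>0$ there for small $\nu$. □

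We say that $u$ has *slack* on a set if $G[u]-|\operatorname{curl}u|$ has a positive essential infimum there.

**Lemma 4.2** *There exist a compactly supported, Lipschitz, divergence-free field $u_0$ on $\mathbb R^3$, a compact set $\mathcal D$ of positive measure, a $C^2$ unit field $e$ and a $C^1$ field $c$ near $\mathcal D$, nonnegative functions $n,m\in C^{1,1}$ vanishing off $\mathcal D$, and $\mu>0$ such that $u_0$ has slack off $\mathcal D$ and, a.e. on $\mathcal D$,*

$$|u_0|\ge\mu,\quad\operatorname{curl}u_0=G[u_0]e,\quad c=\nabla G[u_0],\quad\mathcal Ln\le-\mu,\quad\mathcal L^*m\le-\mu. \tag{4.1}$$

*Proof* We first construct fields independent of $x_2$, and then bend them into a ring.

*Step 1. A saturated strip.* Introduce the coordinate $x_1=\int_0^sds/g$, and regard $\Sigma$ and $D$ as subsets of the $(x_1,x_3)$-plane. The field $\gamma$ is divergence-free, and $\operatorname{curl}\gamma=ge$ with $e=e_1\times\mathbf t$. For $a=a(x_1,x_3)$,
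$$e\cdot\operatorname{curl}\operatorname{curl}(ae)=-\partial_1^2a-\cos^2\beta\,\partial_3^2a+g^2|\mathbf t'|^2a,\qquad c\cdot\operatorname{curl}(ae)=-c\cdot\partial_1(a\mathbf t).$$
Using $\partial_1=g\partial_s$ and $g'=c\cdot\mathbf t$, and then taking the adjoint with respect to $dx_1\,dx_3$, we find
$$\mathcal La=-g^2\mathcal Sa,\qquad\mathcal L^*a=-g\,\mathcal S(ga).$$
Extend the function $n$ of Lemma 4.1 by zero, and put $m=n/g$. Both functions are $C^{1,1}$, and (4.1) holds on $D$ for the field $\gamma$.

*Step 2. Slack outside $D$.* Outside $\Sigma$, redefine $\gamma$ as a compactly supported Lipschitz function of $x_1$, with values in $e_1^\perp$, such that $|\partial_1\gamma|\le\frac12G[\gamma]$ there and $\int\gamma_3\,dx_1=0$. To do so, let it return slowly to zero, and add a long, low bump to correct the integral.

Let $\mathcal M=\cos\beta\,\Delta-c_3\partial_1$, and choose $Z$ such that $D\subset\{|x_3|<Z\}$. Put
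$$\rho_1=\Psi(\nu-N),\qquad\Psi(t)=\exp(\Lambda t_+)-1-\Lambda t_+.$$
For $t>0$ we have $\Psi''\ge\max(\Lambda^2,\Lambda\Psi')$. Since $\nabla N\ne0$ where $N\le\nu$, a large $\Lambda$ gives $\mathcal M\rho_1\ge1$ on $(\Sigma\setminus D)\cap\{|x_3|\le Z+1\}$.

Next take a smooth $\omega\ge0$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$ and satisfies $\omega''\ge-C\omega$. For large $\Lambda$, the function $\rho_2=\exp(\Lambda x_1)\,\omega(|x_3|-Z)$ satisfies $\mathcal M\rho_2\ge\rho_2$ on $\Sigma$.

Let $\rho=\rho_2+\sigma\chi(x_3)\rho_1$, where $\chi$ is an even cutoff equal to $1$ for $|x_3|\le Z+1$, and $\sigma>0$ is small. Then $\rho=0$ on $D$, and $\mathcal M\rho$ has a positive lower bound on $\Sigma\setminus D$. Cut $\rho$ off in $x_1$ just outside $\Sigma$. It is then $C^{1,1}$, and it is independent of $x_3$ for large $|x_3|$.

The field $u=\gamma-\eta\operatorname{curl}(\rho e_2)$ equals $\gamma$ on $D$, and on $\Sigma$
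$$|\operatorname{curl}u|-G[u]=-\eta\mathcal M\rho+O(\eta^2).$$
For small $\eta>0$ it therefore has slack on the whole complement of $D$.

*Step 3. Compact support in the plane.* We can write $u=\operatorname{curl}(\psi e_2)+qe_2$, where
$$q=\gamma_2,\qquad\psi=\psi^0-\eta\rho,\qquad\psi^0=\int_{-\infty}^{x_1}\gamma_3.$$
These functions vanish for large $|x_1|$. For large $|x_3|$ we have $\psi=\psi_\infty(x_1)$ and $u=u_\infty(x_1)$. In that region, replace $\psi$ and $q$ by
$$(\lambda_2/\lambda_1)\psi_\infty(\lambda_1x_1)\quad\text{and}\quad\lambda_2q(\lambda_1x_1),$$
where $\lambda_1,\lambda_2$ are smooth functions of $|x_3|$, initially equal to $1$. First let $\lambda_1$ decrease to a positive value with
$$\lambda_1\|u_\infty'\|_\infty\le\tfrac12\min_{[0,\|u_\infty\|_\infty]}G,$$
and then let $\lambda_2$ decrease to $0$.

For frozen parameters the field is $\lambda_2u_\infty(\lambda_1x_1)$, which has slack uniformly along this path. Sufficiently slow variation changes the field and its curl arbitrarily little in $L^\infty$. So the slack persists, and $\psi,q$ now have compact support in the plane.

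*Step 4. The ring.* Put $x_1=r-R$, and replace $(e_1,e_2,e_3)$ by $(e_r,e_\theta,e_3)$. In this frame, the curl of an axisymmetric field $v$ differs from the planar expression only by $(v_\theta/r)e_3$.

To restore saturation, solve the system
$$\hat\psi'=p-\hat\psi/r,\qquad p'=\big(G[qe_2+pe_3]^2-(q'+q/r)^2\big)^{1/2}$$
on the $x_1$-interval of $\Sigma$. Here $q=\gamma_2$, primes denote $\partial_1$, and the values at $x_1=0$ are those of $(\psi^0,\gamma_3)$. For $1/R=0$ the solution is $(\psi^0,\gamma_3)$, and the radicand is $g^2\cos^2\beta>0$. Hence the solution exists for large $R$ and converges to this pair in $C^3$.

Let $\chi_D$ be a fixed cutoff, equal to $1$ near $D$ and supported in $\operatorname{int}\Sigma$. Set
$$u_0=\operatorname{curl}\big((\psi+\chi_D(\hat\psi-\psi^0))e_\theta\big)+qe_\theta,$$
and let $\mathcal D$ be the solid of revolution of $D$. On $\mathcal D$ we have $u_0=qe_\theta+pe_3$, so $|\operatorname{curl}u_0|=G[u_0]$ a.e. there. Define $e$ and $c$ from the field $qe_\theta+pe_3$ as in (4.1).

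As $R\to\infty$, the components of $e$ and $c$ converge to the planar ones in $C^2$ and $C^1$, respectively. Those of $u_0$ and $\operatorname{curl}u_0$ converge in $L^\infty$. All the strict inequalities therefore persist for large $R$. □

Let $R_G$ be the radius of an open ball containing $\operatorname{supp}u_0$. It depends only on $G$. If $\Omega$ contains a ball of this radius, a translate of $u_0$ is admissible, and we denote it again by $u_0$.

**Lemma 4.3** *Suppose that $\Omega$ contains a ball of radius $R_G$. There exist $v\in\mathcal H$ with $v\ne u_0$ and $r_0>0$ such that, whenever $\|u-u_0\|_\infty\le r_0$:*

(a) $v\in K(u)$;

(b) *if $u$ is admissible, then $\|u-v\|\ge\|u_0-v\|$.*

*Proof* Let $Y$ be the orthogonal projection onto $\mathcal H$ of $\operatorname{curl}(me)-mc$. The projection subtracts a gradient. Hence $\operatorname{curl}Y$ is bounded, vanishes off $\mathcal D$, and satisfies $e\cdot\operatorname{curl}Y\le-\mu$ on $\mathcal D$. In particular, $Y\ne0$.

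Put $v=u_0+\sigma Y$. For small $\sigma>0$, inequality (3.3) and the slack off $\mathcal D$ give
$$|\operatorname{curl}v|\le G[u_0]-\sigma\mu/2\quad\text{a.e. in }\Omega.$$
This implies (a) once $r_0$ is small in terms of $\sigma$.

Now let $u=u_0+w$ be admissible, with $\|w\|_\infty\le\mu/2$. On $\mathcal D$,
$$e\cdot\operatorname{curl}w\le G[u_0+w]-G[u_0]\le c\cdot w+C|w|^2.$$
Multiplying by $m$ and integrating yields $\langle Y,w\rangle\le C_1\|w\|^2$, with $C_1$ independent of $\sigma$. Therefore
$$\|u-v\|^2-\|u_0-v\|^2=\|w\|^2-2\sigma\langle Y,w\rangle\ge(1-2\sigma C_1)\|w\|^2.$$
This proves (b) for small $\sigma$. □

**Theorem 4.1** *Let $G$ be nonconstant, and let $\Omega$ contain a ball of radius $R_G$. Let $u_0$ be the admissible, compactly supported Lipschitz field above, and let $v$ be as in Lemma 4.3.*

(i) *If $f\in C([0,T];\mathcal H)$ and $\langle f(0),v-u_0\rangle>0$, then (2.1) has no weak solution on any interval $[0,T']$ with $0<T'\le T$. Such sources include smooth, compactly supported, time-independent fields.*

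(ii) *There are a nonzero Lipschitz field $F\in\mathcal H$ and $t_0>0$ such that, for the source $f\equiv F$, all the functions $u_0+(t-t_1)_+F$ with $0\le t_1\le t_0$ are strong solutions on $[0,t_0]$.*

(iii) *For $0<t\le t_0$, the set $\Pi(u_0+tF)$ contains both $u_0$ and $u_0+tF$.*

*Proof* (i) A weak solution is continuous in the uniform norm, by Lemma 2.1. So for small $t>0$, Lemma 4.3(a) permits the constant test function $v$ in (2.2). This gives
$$\tfrac12\|u(t)-v\|^2-\tfrac12\|u_0-v\|^2\le-\int_0^t\langle f,v-u\rangle\,ds<0,$$
which contradicts Lemma 4.3(b). The last assertion follows from the definition of $\mathcal H$.

(ii), (iii) Put $F=\operatorname{curl}(ne)$. This field vanishes off $\mathcal D$, and it is nonzero because $\mathcal Ln<0$. On $\mathcal D$,
$$|\operatorname{curl}(u_0+tF)|-G[u_0+tF]=t\,\mathcal Ln+O(t^2)\le0$$
for small $t\ge0$. Thus $u_0+tF$ is admissible, so it may follow the source and belongs to $\Pi(u_0+tF)$. By Lemma 2.2, the field $u_0$ may remain at rest and also belongs to $\Pi(u_0+tF)$. □

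**Remark 2** By part (iii), the map $w\mapsto P_{K(w)}z$ can have two fixed points. In these domains, therefore, condition (1.1) with $\vartheta<1$ fails in every norm.

## 5 Iterative algorithm and convergence

We first show that no natural change of norm makes the implicit projection nonexpansive. This does not require a large domain.

**Theorem 5.1** *Suppose that $G$ is not constant on $[0,b_\Omega]$. Let $\|\cdot\|_*$ be any norm on $\mathcal H\cap C_c^1(\Omega)^3$ that is bounded by a multiple of the $C^1$ norm. Then there are $z_1,z_2\in\mathcal H$ and $u_i\in\Pi(z_i)$, with $z_1-z_2$ and $u_1-u_2$ in this space, such that*
$$\|u_1-u_2\|_*>\|z_1-z_2\|_*.$$

*Proof* Consider Step 1 in the proof of Theorem 3.1. We have $w\in\Pi(w+\omega F)$ and $w+\omega d_1\in\Pi(w+\omega d_1)$. The arguments differ by $\omega d_0$, and the values differ by $\omega d_1$.

If the assertion failed, every move would satisfy $\|d_1\|_*\le\|d_0\|_*$. Chaining the moves would give
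$$0<\|h_{\varepsilon_{n_0}}\|_*\le\|h_{\varepsilon_n}\|_*\le C\varepsilon_n^{M-3}\to0,$$
which is impossible. □

Finally, consider Algorithm 1 of [1] with $g=h=I$, the constant operator $A=-f$ and no set-valued term. It is also the explicit catching-up scheme for (2.1); compare [22].

**Algorithm 1** Given $u_0$, $f\in\mathcal H$ and $\rho>0$, compute
$$u_{k+1}=P_{K(u_k)}(u_k+\rho f),\qquad k=0,1,2,\dots$$

**Theorem 5.2** *In the setting of Theorem 4.1, let $\langle f,v-u_0\rangle>0$. There is $r_1>0$ such that, for every $t>0$ and all sufficiently small $\rho$,*
$$\max_{k\rho\le t}\|u_k-u_0\|_\infty>r_1.$$

*Proof* Choose $r_1\le r_0$ and $\delta>0$ such that $\langle f,u-v\rangle\le-\delta$ whenever $\|u-u_0\|_\infty\le r_1$. Suppose that the assertion fails for some $t$ along a sequence $\rho\to0$.

For $k\rho\le t$ we then have $v\in K(u_k)$. For small $\rho$, the projection inequality gives
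$$\|u_{k+1}-v\|^2+\|u_{k+1}-u_k-\rho f\|^2\le\|u_k+\rho f-v\|^2\le\|u_k-v\|^2-\delta\rho.$$
Summing, we find indices $k$ with $t/2\le k\rho\le t$ such that $\|u_{k+1}-u_k\|\to0$.

By Lemma 2.1, along a subsequence $u_k$ and $u_{k+1}$ converge uniformly to the same field $\bar u$. This field is admissible, because $|\operatorname{curl}u_{k+1}|\le G[u_k]$. Moreover,
$$\|\bar u-u_0\|_\infty\le r_1,\qquad\|\bar u-v\|^2\le\|u_0-v\|^2-\delta t/2.$$
This contradicts Lemma 4.3(b). □

Thus the iterates travel a fixed distance in a time that tends to zero with the step. They cannot converge uniformly to a continuous evolution.

**Remark 3** Our sources are general elements of $\mathcal H$. We do not claim that they can be produced by currents outside $\Omega$, or that the sources of Theorem 3.1 are bounded. Theorem 4.1 excludes time-continuous solutions, and says nothing about notions of solution that allow jumps. Existence in small domains is not decided here.

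## 6 Conclusion

For the three-dimensional critical-state inequality (2.1), uniqueness from the zero state holds for all square-integrable sources exactly when $G$ is constant on $[0,b_\Omega]$. Time-continuous solutions exist for all admissible data in all smooth, bounded, simply connected domains exactly when $G$ is constant. Whenever uniqueness from the zero state fails, the implicit projection is nonexpansive in no norm dominated by the $C^1$ norm, and for nonconstant $G$ in large domains it is multivalued. A general well-posedness theory for this model therefore needs a further ingredient, such as a restriction on the sources or a regularizing term.

## References

1. Thakur, BS, Postolache, M: Existence and approximation of solutions for generalized extended nonlinear variational inequalities. J. Inequal. Appl. **2013**, 590 (2013)
2. Noor, MA, Oettli, W: On general nonlinear complementarity problems and quasi-equilibria. Matematiche **49**, 313-331 (1994)
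3. Nesterov, Y, Scrimali, L: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383-1396 (2011)
4. Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934
5. Bean, CP: Magnetization of hard superconductors. Phys. Rev. Lett. **8**, 250-253 (1962)
6. Kim, YB, Hempstead, CF, Strnad, AR: Critical persistent currents in hard superconductors. Phys. Rev. Lett. **9**, 306-309 (1962)
7. Prigozhin, L: On the Bean critical-state model in superconductivity. Eur. J. Appl. Math. **7**, 237-247 (1996)
8. Rodrigues, JF, Santos, L: A parabolic quasi-variational inequality arising in a superconductivity model. Ann. Sc. Norm. Super. Pisa, Cl. Sci. **29**, 153-169 (2000)
9. Rodrigues, JF, Santos, L: Quasivariational solutions for first order quasilinear equations with gradient constraint. Arch. Ration. Mech. Anal. **205**, 493-514 (2012)
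10. Barrett, JW, Prigozhin, L: A quasi-variational inequality problem in superconductivity. Math. Models Methods Appl. Sci. **20**, 679-706 (2010)
11. Rodrigues, JF, Santos, L: Variational and quasi-variational inequalities with gradient type constraints. arXiv:1809.02059
12. Miranda, F, Rodrigues, JF, Santos, L: Evolutionary quasi-variational and variational inequalities with constraints on the derivatives. Adv. Nonlinear Anal. **9**, 250-277 (2020)
13. Hintermüller, M, Rautenberg, CN: On the uniqueness and numerical approximation of solutions to certain parabolic quasi-variational inequalities. Port. Math. **74**, 1-35 (2017)
14. Rodrigues, JF, Santos, L: Variational and quasi-variational solutions to thick flows. arXiv:2601.15206
15. Yousept, I: Maxwell quasi-variational inequalities in superconductivity. ESAIM Math. Model. Numer. Anal. **55**, 1545-1568 (2021)
16. Ballard, P: A counter-example to uniqueness in quasi-static elastic contact problems with small friction. Int. J. Eng. Sci. **37**, 163-178 (1999)
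17. Brokate, M, Krejčí, P, Schnabel, H: On uniqueness in evolution quasivariational inequalities. J. Convex Anal. **11**, 111-130 (2004)
18. Arndt, R: Variational and quasi-variational problems with gradient constraints and applications to sandpile growth. PhD thesis, George Mason University (2021)
19. Plunian, F, Alboussière, T: Axisymmetric dynamo action is possible with anisotropic conductivity. Phys. Rev. Res. **2**, 013321 (2020)
20. Amrouche, C, Seloula, N: $L^p$-theory for vector potentials and Sobolev's inequalities for vector fields: application to the Stokes equations with pressure boundary conditions. Math. Models Methods Appl. Sci. **23**, 37-92 (2013)
21. Brezis, H: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
22. Kunze, M, Monteiro Marques, MDP: On parabolic quasi-variational inequalities and state-dependent sweeping processes. Topol. Methods Nonlinear Anal. **12**, 179-191 (1998)
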